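# Successor Features and Generalized Policy Improvement Are Complete for Value-Based Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Successor features (SFs) and generalized policy improvement (GPI) transfer behavior between tasks that share their dynamics. The framework makes two commitments: rewards are linear in a common set of features, and stored value functions are combined through their maximum. We prove a converse for each. Take any family of bounded reward functions and any agent that acts on approximate action values of $n$ stored policies. If the agent is near-optimal at every state of every environment, then the family is approximately linear in $n$ bounded features. Moreover, SFs and GPI attain a comparable guarantee with polynomially many policies, the degree depending only on the accuracy, the discount factor, the number of actions, and the agent's sensitivity to errors. We also show that the number of policies GPI needs is determined, up to a polynomial, by the randomized one-way communication complexity of the family. Together these results characterize the families on which a bounded library transfers. For binary rewards they are exactly the families learnable with pure differential privacy. Finally, when very accurate values are available, a signed combination of them can need exponentially fewer policies than GPI.

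## 1 Introduction

An agent that remains in one world is likely to be given many objectives in it. A delivery robot may be sent to a particular door, told to avoid a wing of the building, or paid for arriving before a deadline. It would be wasteful to solve each problem from scratch. An attractive alternative is to keep a library of policies, estimate how well each would serve the new objective, and act on those estimates.

Barreto et al. [1] turned this idea into a method with a guarantee. They assume that rewards are linear in a shared feature vector, so that each stored policy can be evaluated on a new task through its *successor features*. They then act greedily on the largest of the resulting values, an operation called *generalized policy improvement*. The agent is near-optimal at every state whenever the new task is close to one it has solved.

This is a sufficient condition, and it does not tell us where transfer ends. Linearity looks like a device for fast evaluation, and later work has relaxed it or replaced it with richer predictions [2, 3, 4]. The maximum looks like one combination rule among many. One might therefore expect that an agent with a perfect evaluator, a carefully designed library, and a better rule could transfer across far richer families of tasks.

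In this paper we show that, for guarantees of the kind given in [1], it cannot. Our first result is that *successful transfer implies linear rewards*. We assume no structure in the task family and give the agent policy evaluation for free. From any library that works we extract one reward feature per policy.

Our second result is that *SFs and GPI are complete*. Any rule that acts on the library's action values, and has bounded sensitivity to errors in them, can be replaced by SFs and GPI at a polynomial cost in library size. The proof identifies the quantity that governs this size: the number of bits one must send about a task so that its reward at an unspecified outcome can be estimated with constant probability. The covering argument of [1] is the deterministic case of this communication problem.

These results give a necessary and sufficient condition for a family to be transferable. We complement them by showing that the dependence on sensitivity is real. With values accurate to an inverse polynomial, a different rule solves every bounded linear family with polynomially many policies, whereas GPI may need exponentially many.

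## 2 Background and problem formulation

Let $\mathcal X$ be a set of *outcomes*. A *task* is a function $r:\mathcal X\to[-1,1]$, and a *family* $\mathcal R$ is a set of tasks. A family is *binary* if its tasks take values in $\{-1,1\}$. We take $\mathcal X$ finite, except in Theorem 4 and its applications. None of our theorems has a bound that depends on $|\mathcal X|$.

An *environment* is a finite Markov decision process $(\mathcal S,\mathcal A,p,\gamma)$ in which each transition carries a label $o(s,a,s')$. A label is either an outcome or a number $t\in[-1,1]$. Numbers stand for rewards common to all tasks, like the goal reward in the four-room domain of [1]. Every reward function or feature $f$ on $\mathcal X$ is extended by $f(t)=t$. We fix $\gamma\in(0,1)$ and $|\mathcal A|\ge2$, and let the states, dynamics, and labels be arbitrary.

Values are normalized to lie in $[-1,1]$:

$$Q_r^\pi(s,a)=(1-\gamma)\,\mathrm E^\pi\Big[\sum_{j\ge0}\gamma^j r\big(o(S_j,A_j,S_{j+1})\big)\,\Big|\,S_0=s,A_0=a\Big].$$

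The state values $V_r^\pi$ and the optimal values $V_r^*,Q_r^*$ are defined accordingly. The *loss* of an agent at $s$ is $V_r^*(s)$ minus its expected normalized return from $s$.

The reward model of [1] is

$$r(x)=\boldsymbol\phi(x)^\top\mathbf w_r. \tag{1}$$

It gives $Q_r^\pi=(\boldsymbol\psi^\pi)^\top\mathbf w_r$, where the SFs are $\psi_j^\pi=Q^\pi_{\phi_j}$. We do not assume (1).

A *library* is a list of stationary, possibly stochastic, policies $\pi_1,\dots,\pi_n$. Given estimates $\tilde Q_i$ of their values on the current task, GPI follows

$$\pi(s)\in\operatorname{argmax}_a\max_i\tilde Q_i(s,a).$$

Write $\delta=\max_i\|\tilde Q_i-Q_r^{\pi_i}\|_\infty$. In terms of state values, the GPI theorem [1] reads

$$V_r^\pi(s)\ge\max_iV_r^{\pi_i}(s)-\frac{2\delta}{1-\gamma}. \tag{2}$$

Let $N(\mathcal R,\epsilon)$ be the least $n$ such that every environment has a library of $n$ policies with which GPI, using exact values, has loss at most $\epsilon$ for all tasks in $\mathcal R$ and all states. Our results hold for any way of breaking ties. The library may be tailored to the environment, and its policies need not be optimal for any task.

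We will compare GPI with the following class of agents.

**Definition 1.** Let $0<\epsilon<1$ and $\kappa\ge1$. An *$(n,\epsilon,\kappa)$-method* for $\mathcal R$ assigns to every environment a library of $n$ policies and a rule for selecting actions. The rule may depend on the environment, the library, and the task, and it may randomize and use memory. It observes a state $s$ only through the table $(\tilde Q_i(s,a))_{i,a}$. For every $r\in\mathcal R$, every initial state, and every choice of estimates, it must satisfy

$$\text{loss}\le\epsilon+\kappa\delta. \tag{3}$$

In a *randomized* method the library and the rule also depend on a seed, drawn independently of the task and the initial state. The estimates may depend on the seed, and (3) is required only after averaging both sides over it.

We call $\kappa$ the *sensitivity*. Theorem 2 of [1] is a guarantee of the form (3) with $\kappa=2/(1-\gamma)$. More generally, since losses never exceed $2$, a rule whose loss is at most $\epsilon$ whenever $\delta\le\delta_0\le 1$ satisfies (3) with $\kappa=2/\delta_0$. The definition says nothing about how the estimates are computed. Throughout, functions of a seed are taken to be measurable.

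## 3 Reward sketches

The guarantee in [1] asks for a stored task that is close to $r$ at all outcomes simultaneously. We weaken this by letting the stored task be chosen at random and asking for accuracy at one outcome at a time.

**Definition 2.** An *$\epsilon$-sketch* of size $m$ for $\mathcal R$ consists of functions $f_1,\dots,f_m:\mathcal X\to[-1,1]$ and, for each $r\in\mathcal R$, a distribution $\lambda_r$ on $\{1,\dots,m\}$ such that

$$\Pr_{i\sim\lambda_r}\big(|f_i(x)-r(x)|>\epsilon\big)\le\tfrac14\qquad\text{for all }x\in\mathcal X.$$

The least such size is $C(\mathcal R,\epsilon)$. In a *randomized* sketch the functions and distributions depend on a seed whose law does not depend on $r$ or $x$, and the probability is also over the seed.

A sketch is a one-way communication protocol [11]. A sender who knows $r$ transmits $i$, and a receiver who knows $x$ answers $f_i(x)$. Thus $\log_2C$ is the number of bits required when the sender has private coins. Randomized sketches are public-coin protocols.

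A cover of $\mathcal R$ in the maximum norm is a sketch in which every $\lambda_r$ is a point mass. General sketches can be much smaller. To describe one goal among many, for example, it is enough to send a short random fingerprint of it. The corresponding $f_i$ rewards every outcome with that fingerprint, and may be far from every task in the family.

## 4 The limits of value-based transfer

We now relate libraries, features, and sketches. Below, $0<\epsilon<1$, logarithms are natural unless marked, and $c$ is an absolute constant. The value $c=1440$ suffices and has not been optimized. Proofs are given in the supplementary material.

### 4.1 Linear rewards are necessary

**Theorem 1. (Features from policies)** *Suppose $\mathcal R$ has an $(n,\epsilon,\kappa)$-method. Then there are features $\boldsymbol\phi:\mathcal X\to[-1,1]^n$ and weights with $\|\mathbf w_r\|_1\le\kappa$ such that*

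$$|r(x)-\boldsymbol\phi(x)^\top\mathbf w_r|\le\frac{c\epsilon}{\gamma}\log\frac{2\kappa}{\epsilon}\qquad\text{for all }r\in\mathcal R,\ x\in\mathcal X. \tag{4}$$

*The same holds with $\kappa=1$ if $N(\mathcal R,\epsilon)\le n$. For binary families the logarithm can be omitted.*

The features have a simple meaning. Offer policy $\pi_i$ a choice between outcome $x$ and a fixed payment $t$. Then $\phi_i(x)$ records, after rescaling, how often the policy prefers $x$ as $t$ varies. The substance of the theorem is that a single weight vector combines these preferences correctly for all outcomes at once.

It follows that removing (1) from policy evaluation does not remove it from transfer. An agent that evaluates arbitrary rewards exactly, as in [3], and then applies GPI, needs at least as many policies as there are features in a smallest approximate linear model of its tasks.

The conclusion also covers agents that choose one of $n$ task embeddings and execute a stationary policy conditioned on it. If such an agent has loss at most $\epsilon$, then by (2) so does GPI over those $n$ policies.

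### 4.2 The number of policies needed by GPI

Linear dimension alone does not determine the size of a GPI library, as we will see in Section 4.4. Sketch size does. Let $H=\lceil\log(4/\epsilon)/(1-\gamma)\rceil$, and let $k(\epsilon)$ be the least odd integer not smaller than $8\big(H\log|\mathcal A|+\log(4/\epsilon)\big)$. Thus

$$k(\epsilon)=O\Big(\frac{\log|\mathcal A|}{1-\gamma}\log\frac4\epsilon\Big).$$

**Theorem 2. (Library size)** *For every family,*

$$C(\mathcal R,c\epsilon/\gamma)\le N(\mathcal R,\epsilon)\qquad\text{and}\qquad N(\mathcal R,4\epsilon)\le C(\mathcal R,\epsilon)^{k(\epsilon)}. \tag{5}$$

*Furthermore, there are $d=C(\mathcal R,\epsilon)^{k(\epsilon)}$ features $\phi_j:\mathcal X\to[-1,1]$ and probability vectors $\mathbf w_r$ with the following property. In any environment, let $\pi_j$ be optimal for the reward $\phi_j$. Then GPI, applied to estimates within $\delta$ of $(\boldsymbol\psi^{\pi_j})^\top\mathbf w_r$, has loss at most $7\epsilon+2\delta/(1-\gamma)$ on every $r\in\mathcal R$ at every state.*

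One object therefore answers both design questions of the framework, namely which features to predict and which policies to store. The features are pointwise medians of functions from a sketch, and they do not depend on the dynamics. The library holds one policy per feature.

The exponent appears because an optimal policy seeks out the outcomes whose reward has been overestimated. Errors must be rare enough that no policy can exploit them within the effective horizon. Section 5 shows that the factor $\log|\mathcal A|/(1-\gamma)$ is necessary, up to its logarithm.

### 4.3 Completeness of SFs and GPI

A general rule may average values, subtract them, or deliberately take an action on which every stored policy does badly. The next theorem bounds what this freedom is worth.

**Theorem 3. (Completeness)** *Suppose $\mathcal R$ has an $(n,\epsilon,\kappa)$-method, and let $\ell=\big\lceil32\kappa^2\log\big(80\log_2(2/\epsilon)\big)\big\rceil$. Then*

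$$C(\mathcal R,c\epsilon/\gamma)\le(2n)^\ell. \tag{6}$$

*Consequently, SFs and GPI with at most $(2n)^{\ell k(\epsilon)}$ features, and one policy per feature, have loss at most $7c\epsilon/\gamma+2\delta/(1-\gamma)$ in every environment. A randomized $(n,\epsilon,\kappa)$-method likewise yields a randomized $(c\epsilon/\gamma)$-sketch of size $(2n)^\ell$.*

The degree of the polynomial is independent of the family and of the numbers of states and outcomes.

We can now say which families can be served by a library whose size does not grow with the environment.

**Theorem 4. (Transferable families)** *Let $\mathcal X$ be any set and $\mathcal R$ any family on it. The following are equivalent.*

1. *For every $\epsilon$, there is a randomized $(n,\epsilon,\kappa)$-method for some finite $n$ and $\kappa$.*
2. *For every $\epsilon$, there is a finite $n$ such that GPI, over optimal policies of $n$ suitably drawn random rewards, is a randomized $(n,\epsilon,2/(1-\gamma))$-method.*
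3. *For every $\epsilon$, there are vectors $\boldsymbol\phi(x)$ and $\mathbf w_r$ in a Hilbert space with*
$$\sup_x\|\boldsymbol\phi(x)\|<\infty,\qquad\sup_r\|\mathbf w_r\|<\infty,\qquad\sup_{r,x}|r(x)-\langle\boldsymbol\phi(x),\mathbf w_r\rangle|\le\epsilon.$$

*For binary families these are also equivalent to:*

4. *The restrictions of $\mathcal R$ to finite subsets of $\mathcal X$ are PAC learnable with pure differential privacy from a uniformly bounded number of examples, at fixed accuracy, confidence, and privacy level.*

Condition 3 is the reward model (1) with bounded norms, in any dimension and up to arbitrarily small error. It mentions neither $\gamma$ nor $\mathcal A$. The horizon therefore affects how many policies are needed, but not whether a bounded number suffices.

### 4.4 Beyond GPI with accurate values

The exponent in Theorem 3 grows with the sensitivity. This is unavoidable, because precision can be traded for library size.

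**Theorem 5. (Signed policy improvement)** *There is $D=D(\epsilon,\gamma,|\mathcal A|)$ such that every family contained in a $d$-dimensional linear space of functions has an $(n,\epsilon,\kappa)$-method with $n,\kappa\le(d+2)^D$. Its rule is*

$$\pi(s)\in\operatorname{argmax}_a\sum_{i=1}^n\alpha_i(r)\,\tilde Q_i(s,a), \tag{7}$$

*where the real coefficients $\alpha_i(r)$ do not depend on the environment.*

No bound on features or weights is assumed beyond $|r|\le1$. For $\mathcal R=[-1,1]^d$, rule (7) uses polynomially many policies and tolerates inverse-polynomial errors. GPI needs $2^{\Omega(d)}$ policies for this family even with exact values. The degree $D$ in our proof grows rapidly with the horizon and the accuracy, so we regard Theorem 5 as a separation and make no claim that (7) is practical.

## 5 Examples

We now apply the theorems to familiar families. Fix $\gamma$, $|\mathcal A|$, and $\epsilon<\gamma/(2c)$. Hidden constants may depend on these. We use two known lower bounds for public-coin one-way protocols with error $1/4$. Recovering a requested bit of a $d$-bit string takes $\Omega(d)$ bits [11]. Comparing two numbers in $\{1,\dots,m\}$ takes $\Omega(\log m)$ bits [12]. The remaining calculations are in Appendix B.

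**Collecting objects.** With $d$ classes of objects whose rewards vary independently, as in the four-room domain, the family is $[-1,1]^d$. Every method, randomized or not, has $\kappa^2\log(2n)=\Omega(d)$. For GPI, $N=2^{\Theta(d)}$.

**Reaching a goal.** Let $r_g(x)$ be $1$ if $x=g$ and $-1$ otherwise, on $m$ outcomes. A cover in the maximum norm needs $m$ tasks, but $C=O(\log^2m)$. Hence polylogarithmically many policies serve all goals from all states in any environment. If we let the horizon grow, the same family shows that the exponent in (5) must be at least of order $q/\log q$, where $q=\log|\mathcal A|/(1-\gamma)$.

**Meeting a deadline.** Let $r_\theta(x)$ be $1$ if $x\le\theta$ and $-1$ otherwise, on $\{1,\dots,m\}$. This family has as many tasks as the previous one and the same VC dimension. Nevertheless $N=m^{\Theta(1)}$, and every method has $\kappa^2\log(2n)=\Omega(\log m)$. On a continuous interval no method of finite size and sensitivity exists, although the task has only one parameter.

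**Approaching a target.** The reacher tasks of [1] penalize distance to a target. Let $r_g(x)=1-\|x-g\|$, with $x$ and $g$ in the unit ball of a norm on $\mathbb R^d$. For every norm, a cover of this family has size exponential in $d$. For the Euclidean norm, however, a random library of size independent of $d$ suffices. For the maximum norm, every randomized method has $\kappa^2\log(2n)=\Omega(d)$.

## 6 Related work

The closest result is Theorem 2 of Barreto et al. [1], to which Theorems 1–4 provide converses. Barreto et al. [2] bound the effect of departing from (1), and propose using rewards as features with one policy for each. Theorem 2 shows that this architecture is sufficient when the rewards are well chosen. Reinke and Alameda-Pineda [3] extend the evaluation step to general rewards. The guarantees in all three papers depend on the distance to a solved task. We are not aware of an earlier result that derives linearity from the success of transfer, or that characterizes library size for arbitrary families.

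Another line of work constructs libraries for a given environment. Alver and Precup [6] use independent features, Alegre et al. [7] compute convex coverage sets, and Alegre et al. [8] reduce the library by learning a state-dependent meta-policy. Cho et al. [10] formulate the choice of source tasks as a covering problem. Task-conditioned representations [4, 5] replace an explicit library with an embedding. Zheng et al. [9] prove a rank lower bound for exact forward-backward representations of all rewards. That bound concerns one architecture and one family.

Sketches come from communication complexity [11]. Their relation to private learning is due to Feldman and Xiao [14], building on Beimel et al. [13], and their relation to bounded-norm representations of binary families follows from Linial and Shraibman [15]. The equivalence of conditions 3 and 4 in Theorem 4 is therefore known. What is new is their equivalence with transfer. Hu et al. [16] study communication in the opposite direction, compressing an input under a fixed distribution before the task is known.

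Several tools in our proofs are borrowed. Recovering a value from choices against fixed payments goes back to Becker et al. [18] and resembles the probing reduction of Langford and Zadrozny [19]. The comparison of all policies with the uniform one appears in Kearns et al. [17]. The sampling step in Theorem 3 is Maurey's argument [20], and the random-projection sketch in Theorem 4 is a variant of the inner-product protocol in [11]. Theorem 5 uses analytic continuation by a change of variable, as in Barvinok's interpolation method [21].

## 7 Conclusion

We have shown that the two commitments of the SF framework are close to forced. A family on which value-based transfer succeeds is approximately linear with bounded norms. On any such family, GPI is within a polynomial of every rule of bounded sensitivity, and the size of its library is governed by one-way communication complexity.

The scope of these statements matters. They concern guarantees for every environment and every initial state, and a particular environment may be much easier. If loss is measured only under one task-independent initial distribution, linearity is no longer necessary (Appendix B). Our converses also do not cover agents that plan with a model, or that combine the current task's values with other information about the state. Characterizing what those agents can transfer with bounded memory per state remains open.

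---

# Supplementary Material

This supplement proves the five theorems, recalling each claim before its proof, and supplies the calculations behind the examples.

## A Proofs of theoretical results

We first verify the form (2) of the GPI theorem. Let $U=\max_iV_r^{\pi_i}$, and let $T^\pi$ be the Bellman operator of the GPI policy. Then

$$T^\pi U(s)\ge\max_iQ_r^{\pi_i}(s,\pi(s))\ge\max_{a,i}Q_r^{\pi_i}(s,a)-2\delta\ge U(s)-2\delta.$$

Iterating $T^\pi$ gives (2).

All of our converses rest on the following lemma. From here on, $\eta=3\epsilon/\gamma$.

**Lemma 1.** *Suppose $\mathcal R$ has a randomized $(n,\epsilon,\kappa)$-method, and let $G\subset[-1,1]$ be finite. There are functions $\sigma_1,\dots,\sigma_n:\mathcal X\times G\to[0,1]$, depending on the seed but not on the task, with the following property. For each $r\in\mathcal R$ there is a seed-dependent $\boldsymbol\alpha\in\mathbb R^n$ with $\|\boldsymbol\alpha\|_1\le\kappa$ such that $\bar\sigma=\mathrm E\sum_i\alpha_i\sigma_i$ satisfies*

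$$|r(x)-t|\cdot\big|\bar\sigma(x,t)-\mathbb 1[r(x)>t]\big|\le\eta\qquad\text{for all }x\in\mathcal X,\ t\in G, \tag{8}$$

*and $|\mathrm E\sum_i\alpha_i-1|\le\eta/2$. Expectations are over the seed.*

*If instead $N(\mathcal R,\epsilon)\le n$, the same holds with no seed, with $\kappa=1$, and with $\boldsymbol\alpha$ a probability vector.*

*Proof.* Let $\xi=\epsilon/(4(1+\kappa))$. Enlarge $G$ so that it contains $\pm1$ and consecutive points are at most $\xi$ apart. Fix an action $a_1$. We build an environment with three kinds of states.

- For each $y\in\mathcal X\cup G$ there is an absorbing state $[y]$, whose self-transitions have label $y$.
- For each $(x,t)\in\mathcal X\times G$ there is a *choice state*. Action $a_1$ leads to $[x]$ with label $x$. Every other action leads to $[t]$ with label $t$.
- Let $\mathcal Z$ be the set of states defined so far. Take a finite set $\mathcal P$ of distributions on $\mathcal Z$ that contains the point masses and is within $\xi$, in $\ell_1$, of every distribution on $\mathcal Z$. For each $(\mu,\mu')\in\mathcal P^2$ there is a *root*. Action $a_1$ draws the next state from $\mu$, and every other action draws it from $\mu'$. These transitions have label $0$.

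Take the library assigned to this environment and set $\sigma_i(x,t)=\pi_i(a_1\mid(x,t))$. Fix $r$, and let $V_i,V^*\in[-1,1]^{\mathcal Z}$ be the restrictions of $V_r^{\pi_i}$ and $V_r^*$. Then $V_i([t])=V^*([t])=t$, and

$$V_i(x,t)=t+\sigma_i(x,t)\,(r(x)-t),\qquad V^*(x,t)=t+\mathbb 1[r(x)>t]\,(r(x)-t). \tag{9}$$

It suffices to find $\boldsymbol\alpha$ for which $U=\mathrm E\sum_i\alpha_iV_i$ satisfies

$$\max_{\mathcal Z}(V^*-U)-\min_{\mathcal Z}(V^*-U)\le\eta. \tag{10}$$

Indeed, comparing the states $(x,t)$ and $[t]$ in (10), and using (9), gives (8). Comparing $[1]$ and $[-1]$ gives the bound on $\mathrm E\sum_i\alpha_i$.

*General methods.* Let $\mu,\mu'\in\mathcal P$ and $\nu=\mu-\mu'$. At the root $(\mu,\mu')$, the action values of $\pi_i$ are $\gamma\langle\mu,V_i\rangle$ for $a_1$ and $\gamma\langle\mu',V_i\rangle$ for the other actions. At $(\mu',\mu)$ they are exchanged.

At both roots and for all actions, set $\tilde Q_i=\frac\gamma2\langle\mu+\mu',V_i\rangle$. Use exact values elsewhere. The error of these estimates is

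$$\delta=\tfrac\gamma2\max_i|\langle\nu,V_i\rangle|.$$

The rule sees the same table at the two roots, so for each seed its first action has the same distribution at both. Its expected return from the next state is at most $V^*$. Its two returns therefore sum to at most $\gamma\langle\mu+\mu',V^*\rangle$. The two optimal values sum to at least $2\gamma\langle\mu,V^*\rangle$. Hence the two losses sum to at least $\gamma\langle\nu,V^*\rangle$. Applying (3) at both roots gives

$$\langle\nu,V^*\rangle-\kappa\,\mathrm E\max_i|\langle\nu,V_i\rangle|\le2\epsilon/\gamma.$$

Let $\mathcal D$ be the compact convex set of all differences of two distributions on $\mathcal Z$. Approximating both distributions from $\mathcal P$ changes the left side by at most $2\xi(1+\kappa)=\epsilon/2$. Thus

$$\max_{\nu\in\mathcal D}\Big(\langle\nu,V^*\rangle-\kappa\,\mathrm E\max_i|\langle\nu,V_i\rangle|\Big)\le\frac{2\epsilon}\gamma+\frac\epsilon2<\eta. \tag{11}$$

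Let $\mathcal K\subset\mathbb R^{\mathcal Z}$ consist of the vectors $\mathrm E\sum_i\alpha_iV_i$, where $\boldsymbol\alpha$ ranges over functions of the seed with $\|\boldsymbol\alpha\|_1\le\kappa$. This set is bounded and convex, and

$$\sup_{U\in\mathcal K}\langle\nu,U\rangle=\kappa\,\mathrm E\max_i|\langle\nu,V_i\rangle|.$$

By the minimax theorem and (11), some $U$ in the closure of $\mathcal K$ has $\max_{\nu\in\mathcal D}\langle\nu,V^*-U\rangle<\eta$. The inequality is strict, so $U$ can be taken in $\mathcal K$. This proves (10).

*GPI with exact values.* For $\mu\in\mathcal P$, let $u=\max_i\langle\mu,V_i\rangle$ and $u^*=\langle\mu,V^*\rangle$. If $u<1$, choose $t\in G$ with $u<t\le u+\xi$. At the root that pairs $\mu$ with the point mass at $[t]$, GPI strictly prefers the latter and obtains $\gamma t$. Hence $\gamma(u^*-t)\le\epsilon$, which gives $u^*-u\le\epsilon/\gamma+\xi$. This also holds if $u=1$.

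For an arbitrary distribution $\mu$ on $\mathcal Z$, it follows that

$$\min_i\langle\mu,V^*-V_i\rangle\le\epsilon/\gamma+3\xi\le\eta.$$

The minimax theorem gives a probability vector $\boldsymbol\alpha$ with $V^*-\sum_i\alpha_iV_i\le\eta$ on $\mathcal Z$. The left side is nonnegative, so (10) holds. ∎

**Theorem 1.** *An $(n,\epsilon,\kappa)$-method, or a GPI library of size $n$ with $\kappa=1$, yields $n$ features satisfying (4). The logarithm is unnecessary for binary families.*

*Proof.* If $\eta\ge1$, take $\mathbf w_r=0$. Otherwise choose $h\le\eta/(\kappa+1)$ with $2/h$ a positive integer, and apply Lemma 1 to $G=\{-1,-1+h,\dots,1-h\}$. There is no seed. Define

$$\phi_i(x)=h\sum_{t\in G}\sigma_i(x,t)-1\in[-1,1],\qquad\mathbf w_r=\boldsymbol\alpha.$$

The number $h\sum_t\mathbb 1[r(x)>t]-1$ is within $h$ of $r(x)$. Since $|\bar\sigma|\le\kappa$, Lemma 1 gives

$$|r(x)-\boldsymbol\phi(x)^\top\mathbf w_r|\le h+\frac\eta2+h\sum_{t\in G}\min\Big\{\kappa+1,\frac{\eta}{|r(x)-t|}\Big\}.$$

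On each side of $r(x)$, bound the nearest term by $\kappa+1$ and compare the others with an integral. The last term is then at most

$$2h(\kappa+1)+2\int_0^2\min\Big\{\kappa+1,\frac\eta u\Big\}\,du\le4\eta+2\eta\log\frac{2(\kappa+1)}\eta.$$

The total is at most $5\eta+2\eta\log(2\kappa/\epsilon)$, which implies (4).

For a binary family, use $G=\{0\}$ and $\phi_i(x)=2\sigma_i(x,0)-1$. By Lemma 1 the error is at most $2\eta+\eta/2$. ∎

The next lemma converts comparisons into an estimate without the logarithmic loss above.

**Lemma 2.** *Let $0<h<1$ and $G=h\mathbb Z\cap[-1,1]$. For $y\in[-1,1]$ and integers $j\ge0$, let*

$$G_j(y)=\{t\in G\cap2^jh\mathbb Z:\ 2^jh\le|t-y|\le5\cdot2^jh\}.$$

*Say that $b\in\{0,1\}^G$ fits $y$ if $b(t)=\mathbb 1[y>t]$ for all $t\in\bigcup_jG_j(y)$. There is a map $\mathrm{dec}:\{0,1\}^G\to[-1,1]$ such that $|\mathrm{dec}(b)-y|<3h$ whenever $b$ fits $y$. Moreover, $|G_j(y)|\le10$, and at most $\log_2(4/h)$ of these sets are nonempty.*

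*Proof.* Suppose $y'-y\ge3h$, and choose $j\ge0$ with $3\cdot2^jh\le y'-y<6\cdot2^jh$. The interval $[y+2^jh,\,y'-2^jh]$ contains a multiple $t$ of $2^jh$. This point belongs to $G_j(y)\cap G_j(y')$ and lies strictly between $y$ and $y'$. So no $b$ fits both.

Let $\mathrm{dec}(b)$ be any point that $b$ fits, or $0$ if there is none. The set $G_j(y)$ has at most five points on each side of $y$, and it is empty when $2^jh>2$. ∎

We now pass from sketches to libraries.

**Lemma 3.** *Suppose $\mathcal R$ has a randomized $\epsilon$-sketch of size $m$, and let $d=m^{k(\epsilon)}$. There are seed-dependent features $\boldsymbol\phi:\mathcal X\to[-1,1]^d$ and probability vectors $\mathbf w_r$ such that*

$$\big|r(x)-\mathrm E[\boldsymbol\phi(x)^\top\mathbf w_r]\big|\le3\epsilon/2\qquad\text{for all }r,x. \tag{12}$$

*In any environment, optimal policies $\pi_j$ for the rewards $\phi_j$ satisfy*

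$$\mathrm E\big[V_r^*(s)-\max_jV_r^{\pi_j}(s)\big]\le4\epsilon\qquad\text{for all }r,s. \tag{13}$$

*If the sketch has no seed, neither does the construction.*

*Proof.* Write $k=k(\epsilon)$ and take $k$ copies of the sketch with independent seeds. For each tuple in $\{1,\dots,m\}^k$, let the corresponding feature be the pointwise median of the $k$ selected functions. Let $\mathbf w_r$ be the product of the $k$ distributions $\lambda_r$.

Fix $r$. Draw the seeds, then draw a feature $F$ according to $\mathbf w_r$, and let $B=\{x:|F(x)-r(x)|>\epsilon\}$. If $x\in B$, more than half of $k$ independent estimates have failed at $x$. By Hoeffding's inequality,

$$\Pr(x\in B)\le e^{-k/8}\le\tfrac\epsilon4|\mathcal A|^{-H}.$$

This proves (12).

Fix $s$, and let $\nu_j$ be the law of the label at time $j$ under the uniform policy started at $s$. A trajectory with $j+1$ actions is at most $|\mathcal A|^{j+1}$ times more likely under any policy than under the uniform one. Hence, simultaneously for all $\pi$,

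$$|V_F^\pi(s)-V_r^\pi(s)|\le\Delta:=\epsilon+2\gamma^H+2|\mathcal A|^H(1-\gamma)\sum_{j<H}\gamma^j\nu_j(B). \tag{14}$$

The laws $\nu_j$ do not depend on $F$, and $\gamma^H\le\epsilon/4$. So the mean of $\Delta$ is at most $2\epsilon$.

By (14), a policy optimal for $F$ has loss at most $2\Delta$ on $r$ at $s$. For each value of the seeds, the smallest loss in the library is at most its average under $\mathbf w_r$. Averaging over the seeds gives (13). ∎

**Theorem 2.** *The bounds (5) hold, and SFs with $C(\mathcal R,\epsilon)^{k(\epsilon)}$ features and one policy per feature achieve loss $7\epsilon+2\delta/(1-\gamma)$.*

*Proof.* Suppose $N(\mathcal R,\epsilon)=n$. Set $h=160\eta$, so that $3h=c\epsilon/\gamma$. If $h\ge1$, the zero function is a $3h$-sketch. Otherwise, apply Lemma 1 to the grid of Lemma 2 and define

$$b_{i,x}(t)=\mathbb 1[\sigma_i(x,t)>1/2],\qquad f_i(x)=\mathrm{dec}(b_{i,x}),\qquad\lambda_r=\boldsymbol\alpha.$$

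For fixed $x$ and $t$, the differences $\sigma_i(x,t)-\mathbb 1[r(x)>t]$ are either all nonnegative or all nonpositive. By (8), their mean absolute value under $\boldsymbol\alpha$ is at most $\eta/|r(x)-t|$. Markov's inequality shows that $b_{i,x}(t)$ is wrong with probability at most $2\eta/|r(x)-t|$. Thus $b_{i,x}$ fails to fit $r(x)$ with probability at most

$$\sum_{j\ge0}10\cdot\frac{2\eta}{2^jh}=\frac14.$$

By Lemma 2, the $f_i$ form a $3h$-sketch. This is the first inequality in (5).

The second inequality follows from (13), with no seed, and from (2) with $\delta=0$.

For the SF agent, let $\bar r=\boldsymbol\phi^\top\mathbf w_r$. Since $\mathbf w_r$ is a probability vector, $\bar r(t)=t$ on numerical labels. By (12), the values of any policy under $r$ and $\bar r$ differ by at most $3\epsilon/2$. Applying (2) to the reward $\bar r$, and then (13), gives

$$V_r^\pi\ge\max_jV_r^{\pi_j}-3\epsilon-\frac{2\delta}{1-\gamma}\ge V_r^*-7\epsilon-\frac{2\delta}{1-\gamma}.\qquad∎$$

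**Theorem 3.** *An $(n,\epsilon,\kappa)$-method yields a $(c\epsilon/\gamma)$-sketch of size $(2n)^\ell$, and hence the stated SF agent. A randomized method yields a randomized sketch of that size.*

*Proof.* Again let $h=160\eta$. We may assume $3h<1$, since otherwise all claims are trivial. Apply Lemma 1 to the grid of Lemma 2.

The vector $\boldsymbol\alpha/\kappa$ lies in the convex hull of the $2n$ signed coordinate vectors. Given the seed, we can therefore draw an index $I$ and a sign $\chi$ such that $\kappa\chi\mathbf e_I$ has mean $\boldsymbol\alpha$. The variable

$$Y(x,t)=\kappa\chi\,\sigma_I(x,t)$$

lies in $[-\kappa,\kappa]$. Its mean over the seed and the draw is $\bar\sigma(x,t)$.

Let $\hat\sigma$ be the average of $\ell$ independent copies of the function $Y$, with independent seeds. Define

$$b_x(t)=\mathbb 1[\hat\sigma(x,t)>1/2],\qquad f(x)=\mathrm{dec}(b_x).$$

Given the seeds, $f$ is determined by a list of $\ell$ signed indices. There are $(2n)^\ell$ such lists, and the task affects only their distribution.

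For $t\in\bigcup_jG_j(r(x))$, inequality (8) puts $\bar\sigma(x,t)$ within $\eta/h<1/4$ of the correct bit. By Hoeffding's inequality, $b_x(t)$ is wrong with probability at most $2e^{-\ell/(32\kappa^2)}$. There are at most $10\log_2(4/h)\le10\log_2(2/\epsilon)$ such points. By the choice of $\ell$, the vector $b_x$ fits $r(x)$ with probability at least $3/4$. Lemma 2 gives the required sketch, which has no seed if the method has none.

Finally, apply Theorem 2 at accuracy $c\epsilon/\gamma$ and note that $k(c\epsilon/\gamma)\le k(\epsilon)$. ∎

**Theorem 4.** *Conditions 1–3 are equivalent, and for binary families they are equivalent to condition 4.*

*Proof.* We use an intermediate condition.

(S) For every $\epsilon$ there is an $m$ such that each restriction of $\mathcal R$ to a finite set of outcomes has a randomized $\epsilon$-sketch of size $m$.

*$2\Rightarrow1\Rightarrow$ (S) $\Rightarrow2$.* The first implication is immediate. The second is Theorem 3, applied to each finite restriction. For the third, note that an environment involves only finitely many outcomes. Apply Lemma 3 to those outcomes and combine (13) with (2).

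*(S) $\Rightarrow3$.* On a finite set of outcomes, regard the features and weights of Lemma 3 as square-integrable $\mathbb R^d$-valued functions of the seed. Their norms are at most $\sqrt d$ and $1$, respectively. By (12), their inner products approximate the rewards within $3\epsilon/2$. Here $d$ does not depend on the finite set.

To pass to all of $\mathcal X$, consider kernels $K$ on the disjoint union $\mathcal X\sqcup\mathcal R$ with entries in $[-d,d]$. They form a compact set in the product topology. Impose symmetry, positive semidefiniteness of every finite principal submatrix, and

$$K(x,x)\le d,\qquad K(r,r)\le1,\qquad|K(x,r)-r(x)|\le3\epsilon/2.$$

These constraints are closed, and we have shown that any finite collection of them can be met. Hence all can be met. A positive semidefinite kernel is the Gram kernel of vectors in a Hilbert space, which gives condition 3.

*$3\Rightarrow$ (S).* Rescale so that $\|\boldsymbol\phi(x)\|\le1$ and $\|\mathbf w_r\|\le W$, with $W>0$. For a finite set of outcomes, project onto the span of their features. Add one coordinate, zero on the features, so that $\|\mathbf w_r\|=W$ for every $r$.

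The seed consists of $L=\lceil2\pi W^2/\epsilon^2\rceil$ independent standard Gaussian vectors $\mathbf g_j$. The message consists of the signs $b_j=\operatorname{sign}(\mathbf g_j^\top\mathbf w_r)$. Since $\mathrm E[b_j\mathbf g_j]=\sqrt{2/\pi}\,\mathbf w_r/W$, the estimate

$$\frac WL\sqrt{\frac\pi2}\,\sum_{j=1}^Lb_j\,\mathbf g_j^\top\boldsymbol\phi(x)$$

has mean $\boldsymbol\phi(x)^\top\mathbf w_r$. Its variance is at most $\pi W^2/(2L)\le\epsilon^2/4$. After clipping to $[-1,1]$, Chebyshev's inequality gives a randomized $2\epsilon$-sketch of size $2^L$.

*(S) $\Leftrightarrow4$.* For a binary family, taking signs turns a randomized $\epsilon$-sketch with $\epsilon<1$ into a public-coin one-way protocol that computes $r(x)$ with error $1/4$. Conversely, such a protocol is a randomized $0$-sketch. Feldman and Xiao [14, Theorems 2.5 and 3.1] show that the cost of the best such protocol equals, up to constant factors, the sample complexity of PAC learning with pure differential privacy at privacy parameter $1$, error $1/4$, and failure probability $1/4$. Thus one is uniformly bounded exactly when the other is. ∎

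**Theorem 5.** *For every family in a $d$-dimensional linear space, a rule of the form (7) gives an $(n,\epsilon,\kappa)$-method with $n,\kappa\le(d+2)^D$.*

*Proof.* We construct near-optimal policies that depend analytically on the task, and then extrapolate their values from tasks near zero.

Let $\mathcal E$ be the real span of the extended tasks on $\mathcal X\sqcup[-1,1]$, with the supremum norm. Its dimension $m$ is at most $d+1$. By Auerbach's lemma, it has a basis $b_1,\dots,b_m$ of unit vectors in which every vector of norm at most $1$ has coordinates in $[-1,1]$. Let $\mathbf z_r$ be the coordinates of $r$, and set $\epsilon'=(1-\gamma)\epsilon/6$. The constants $\tau,J,\rho,K,M$ below depend only on $\epsilon,\gamma,|\mathcal A|$.

*Step 1: smooth policies.* For $u\in\mathcal E$, define $q_0^u=0$ and

$$q_{j+1}^u(s,a)=\sum_{s'}p(s'|s,a)\Big[(1-\gamma)\,u(o(s,a,s'))+\gamma\tau\log\Big(\frac1{|\mathcal A|}\sum_{a'}e^{q_j^u(s',a')/\tau}\Big)\Big].$$

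Let $\pi_u(a|s)=e^{q_J^u(s,a)/\tau}\big/\sum_{a'}e^{q_J^u(s,a')/\tau}$.

The smoothed maximum is within $\tau\log|\mathcal A|$ of the maximum. Hence, for a task $r$,

$$\|q_J^r-Q_r^*\|_\infty\le\gamma^J+\frac{\tau\log|\mathcal A|}{1-\gamma}.$$

The mean of $q_J^r(s,\cdot)$ under $\pi_r(\cdot|s)$ is also within $\tau\log|\mathcal A|$ of its maximum. So $\pi_r$ has loss at most

$$\frac{2\|q_J^r-Q_r^*\|_\infty+\tau\log|\mathcal A|}{1-\gamma}.$$

Choose $\tau\le1/2$ small and $J$ large so that this is at most $\epsilon'$. Then $\|Q_r^{\pi_r}-Q_r^*\|_\infty\le\epsilon'$.

*Step 2: analyticity.* Choose $\theta\in(0,\pi/3)$ with $\cos\theta=(1+\gamma)/2$, and put $\rho=\theta\tau<1$. Extend the definitions to

$$\Omega=\{u\in\mathcal E+\mathrm i\mathcal E:\ \|\operatorname{Im}u\|_\infty<\rho\},$$

using the principal logarithm. If $|\operatorname{Im}q_j^u|<\rho$, the numbers $e^{q_j^u/\tau}$ lie in the convex sector $|\arg z|<\theta$, and so do their averages. Hence $|\operatorname{Im}q_{j+1}^u|<\rho$. By induction, $q_J^u$ and $\pi_u$ are holomorphic on $\Omega$. The same sector condition gives

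$$\sum_a|\pi_u(a|s)|\le\frac1{\cos\theta}=\frac2{1+\gamma}.$$

Fix $r,s,a$. Let $P_u$ be the matrix on state-action pairs with entries $p(s'|s,a)\pi_u(a'|s')$, and let $\mathbf r$ be the vector of expected one-step rewards of $r$. Define $F(u)$ as the $(s,a)$ entry of

$$(1-\gamma)\sum_{j\ge0}(\gamma P_u)^j\mathbf r.$$

Since $\|\gamma P_u\|_\infty\le2\gamma/(1+\gamma)<1$, the series converges uniformly. Thus $F$ is holomorphic on $\Omega$ and $|F|\le1+\gamma\le2$. For real $u$, we have $F(u)=Q_r^{\pi_u}(s,a)$.

*Step 3: continuation from the origin.* Write $f(\mathbf z)=F(\sum_jz_jb_j)$, with Taylor expansion $\sum_\beta a_\beta\mathbf z^\beta$ at $0$.

The map $g(\zeta)=(4\rho/\pi)\operatorname{artanh}\zeta$ sends the unit disc onto the strip $|\operatorname{Im}z|<\rho$. Its Taylor coefficients are nonnegative, $g(0)=0$, and $g(\zeta_0)=1$ for $\zeta_0=\tanh(\pi/(4\rho))$.

The function $\zeta\mapsto F(g(\zeta)r)$ is bounded by $2$ on the disc, so its Taylor coefficients have modulus at most $2$. Choose $K\ge1$ with $2\zeta_0^{K+1}/(1-\zeta_0)\le\epsilon'$. Truncating at degree $K$ and evaluating at $\zeta_0$ gives

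$$\Big|F(r)-\sum_{|\beta|\le K}c_{|\beta|}\,a_\beta\,\mathbf z_r^\beta\Big|\le\epsilon'. \tag{15}$$

Here $c_j$ is the degree-$K$ Taylor polynomial of $g^j$ evaluated at $\zeta_0$, so $0\le c_j\le1$.

*Step 4: finite differences.* At a real point, consider a partial derivative of $f$ of order $j$, with $1\le j\le K+1$. Give each of its $j$ directions a separate complex variable of modulus less than $\rho/j$. This polydisc maps into $\Omega$. Cauchy's estimate bounds the derivative by

$$2(j/\rho)^j\le M:=2\big((K+1)/\rho\big)^{K+1}.$$

Let $\Delta_h^\beta$ be the iterated forward difference with step $h$. For $|\beta|\le K$, the quantity $h^{-|\beta|}\Delta_h^\beta f(0)$ is an average of $\partial^\beta f$ over real points of $\ell_1$ norm at most $Kh$. Therefore

$$\Big|\frac{\Delta_h^\beta f(0)}{\beta!\,h^{|\beta|}}-a_\beta\Big|\le KhM.$$

There are $n=\binom{m+K}K\le(d+2)^K$ multi-indices with $|\beta|\le K$. Set $h=\epsilon'/(nKM)$ and substitute these differences for the $a_\beta$ in (15). This adds an error of at most $\epsilon'$.

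The resulting expression is a linear combination of the $n$ values $F(u_\beta)$, where $u_\beta=h\sum_j\beta_jb_j$. Its coefficients $\alpha_\beta(r)$ do not depend on the environment or on $(s,a)$, and their $\ell_1$ norm is at most $n(2/h)^K$.

Take the policies $\pi_{u_\beta}$ as the library. We have shown that

$$\Big\|\sum_\beta\alpha_\beta(r)\,Q_r^{\pi_{u_\beta}}-Q_r^*\Big\|_\infty\le3\epsilon'.$$

A policy greedy with respect to a function within $e$ of $Q_r^*$ has loss at most $2e/(1-\gamma)$. Hence (7) satisfies (3) with $\kappa=2n(2/h)^K/(1-\gamma)$. Both $n$ and $\kappa$ are at most $(d+2)^D$ for a suitable $D=D(\epsilon,\gamma,|\mathcal A|)$. ∎

## B Details of the examples

**Objects and deadlines.** A sketch with accuracy below $1/2$ recovers a requested coordinate of $r\in\{-1,1\}^d$ in the first case, and compares $x$ with $\theta$ in the second. The lower bounds follow from [11, 12] and Theorems 2 and 3. The upper bounds follow by storing optimal policies for a cover in the maximum norm.

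**Goals.** Let $m\ge2$ and $b=\lceil\log_2m\rceil$. Identify the outcomes with distinct polynomials of degree less than $b$ over a field whose size is between $4b$ and $8b$. For goal $g$, send $(u,g(u))$ with $u$ uniform in the field. Let $f_{u,v}(x)$ be $1$ if $x(u)=v$ and $-1$ otherwise. Distinct polynomials agree at fewer than $b$ points, so this is a $0$-sketch of size at most $64b^2$.

For the dependence on the horizon, let $\gamma\ge1/2$, $L=\lfloor1/(1-\gamma)\rfloor$, and $m=|\mathcal A|^L$. At an initial state, one action enters a deterministic tree of depth $L$, and the others yield $0$ forever. The leaves are absorbing and carry the $m$ outcomes, starting with the transition that enters them. All earlier labels are $0$.

The optimal value for each goal is $\gamma^L\ge1/4$. A stored policy gives the entering action a nonnegative value only if it reaches the goal with probability at least $1/2$. It can do so for at most two goals. Thus $N\ge m/2$ for losses below $1/4$. As $q=\log|\mathcal A|/(1-\gamma)$ grows, $\log N=\Omega(q)$ while $\log C=O(\log q)$.

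**Targets.** On the unit ball of a Hilbert space,

$$\|x-g\|^2=\big\langle(\|x\|^2,1,x),\,(1,\|g\|^2,-2g)\big\rangle$$

is an inner product of bounded vectors. Any polynomial in it is again such an inner product, by taking direct sums of tensor powers. Approximating $u\mapsto1-\sqrt u$ uniformly on $[0,4]$ by polynomials verifies condition 3 of Theorem 4 for all dimensions at once.

For the maximum norm, take $g\in\{-\frac12,\frac12\}^d$ and the coordinate vectors $\mathbf e_j$. Then $1-\|\mathbf e_j-g\|_\infty=g_j$. A sketch with accuracy below $1/2$ recovers a requested coordinate of $g$, and Theorem 3 applies.

**A fixed initial distribution.** For the deadline family, define the laws $\nu_j$ in (14) from the given initial distribution, and let $\nu=(1-\gamma)\sum_{j<H}\gamma^j\nu_j$. The sets $\{x\le\theta\}$ are nested, and $\nu$ has mass at most $1$. Hence $O(|\mathcal A|^H/\epsilon)$ of these sets approximate all the others up to $\nu$-measure $\epsilon|\mathcal A|^{-H}/4$. By (14) and (2), GPI over the corresponding optimal policies has mean loss at most $4\epsilon$ on every deadline task, regardless of $m$. The requirement that the guarantee hold at every initial state is therefore essential to Theorem 4.
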